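# Stopping Times for Stochastic Root Finding without Monotonicity in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the problem posed by Robbins and Monro [16], an experimenter chooses points $x$ one after another and observes at each a random response $Y(x)$ with unknown mean $M(x)$. The aim is to solve $M(x)=\alpha$. Sielken [19] gave two rules for ending such an experiment when $x$ is real. The first controls the distance from the root. The second seeks a terminal point $\hat x$ with

$$|M(\hat x)-\alpha|\le d. \tag{1.1}$$

For a function which crosses $\alpha$ once, with positive slope, and under further regularity conditions, he obtained (1.1) with a prescribed limiting probability as $d\to0$. The number of steps is of order $\sigma^2/d^2$, where $\sigma^2$ is the error variance. At the best gain constant the slope disappears from his formula.

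Requirement (1.1) keeps its meaning when there are many roots and no derivative. It is therefore natural to ask what it costs when $M$ is a continuous map from the unit cube of $\mathbb R^p$ into $\mathbb R^p$, and a root is known to exist only because of the signs of $M-\alpha$ on the boundary.

Later work on stochastic approximation has relied on more structure. It assumes a restoring drift [3], smoothness of $M$ or of the solution map [7, 18], monotonicity or convexity [2, 20], or a single change of sign on the line [21]. Two other lines of work come closer to the question.

For a monotone binary response on $n$ points of a line, order $d^{-2}\log n$ observations are necessary and sufficient at a fixed confidence level [9, 12]. Thus noise multiplies the cost of bisection by $d^{-2}$ and by nothing more. For $p\ge2$ and *exact* observations, finding a root on a grid with $n$ points per side takes order $n^{p-1}$ evaluations. This is due to Hirsch, Papadimitriou and Vavasis [10] in the plane, to Chen and Deng [5] in general, and to Chen and Teng [6] for randomized methods. Repeating every evaluation gives a method for noisy observations of cost $\sigma^2d^{-2}n^{p-1}\log n$. The experience on the line suggests that this logarithm might be removable.

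This paper shows that it is not, and determines the optimal order of the sample size in every fixed dimension $p\ge2$. Suppose that $M$ is continuous and satisfies the boundary condition C3 below, that $\sigma^2$ is a known bound on the error variance, and that $d$ is small. A stopping time $T_{d,\gamma}$ is constructed for which (1.1) holds with probability at least $1-\gamma$ and

$$E\,T_{d,\gamma}\le C\,\frac{\sigma^2}{d^2}\Big[\nu^{p-1}\log(2\nu)+\log\frac1\gamma\Big]. \tag{1.2}$$

Roughly speaking, $\nu^p$ is the number of grid cells in which $M$ is close to $\alpha$. The procedure knows neither $\nu$ nor the modulus of continuity of $M$. The main result is the converse: over the functions with a given large bound on $\nu$, no sequential procedure improves (1.2) by more than a factor depending on $p$. To my knowledge, a lower bound with the logarithm has not been obtained before for any $p\ge2$.

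Hölder classes of exponent $\beta\le1$, with a sufficiently large Hölder constant, illustrate the result. For fixed $\sigma$ and $\gamma$, the minimax sample size at the central level has order

$$d^{-2-(p-1)/\beta}\log(1/d).$$

If the sample size is averaged over the level $\alpha$, the minimax order falls to

$$d^{-2-(p-1)(1-\beta)/\beta}\log(1/d)\quad(\beta<1),\qquad\qquad d^{-2}\quad(\beta=1).$$

One procedure attains all of these orders. For every Lipschitz $M$ satisfying the boundary condition, it has Sielken's order $d^{-2}$ at almost every level.

## 2. Notation

Let $D=[0,1]^p$. The vectors $Y(x)$, $M(x)$ and $\alpha$ lie in $\mathbb R^p$, the Euclidean norm is $|\cdot|$, and $Z(x)=Y(x)-M(x)$. The following conditions will be used.

C1: $p\ge2$, $\;0<\gamma\le\frac14$, and $0<d\le\min(\frac12,\sigma^2)$.

C2: $M$ is continuous on $D$.

C3: For $r=1,\dots,p$, $\;M_r(x)<\alpha_r$ when $x_r=0$, and $M_r(x)>\alpha_r$ when $x_r=1$.

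C4: The law of $Y(x)$ depends measurably on $x$, and $E|Z(x)|^2\le\sigma^2$ for all $x$, where $\sigma$ is known.

A *procedure* chooses points sequentially, possibly with randomization. Given the past, an observation at $x$ has the law of $Y(x)$. After $T$ observations the procedure reports a point $\hat x$. It is *correct* for $M$ if

$$P\big(T<\infty,\ |M(\hat x)-\alpha|\le d\big)\ge1-\gamma .$$

Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $p$ and may change from line to line.

Let $n(M,d)$ be the smallest power of two, $n\ge1/d$, such that

$$|M(x)-M(y)|\le d/8\quad\text{whenever }\|x-y\|_\infty\le1/n. \tag{2.1}$$

It is finite under C2. Let $\lambda(\varepsilon)$ be the volume of $\{x\in D:|M(x)-\alpha|\le\varepsilon\}$, and put

$$m=\max\Big[1,\ \sup_{\varepsilon\ge d}\varepsilon^{-p}\lambda(\varepsilon)\Big],\qquad \nu=\nu(M,\alpha,d)=n(M,d)\,d\,m^{1/p}. \tag{2.2}$$

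Since $1\le m\le d^{-p}$, it follows that $1\le\nu\le n(M,d)$. Finally, for $u\ge1$ let

$$\Psi(u)=\sigma^2d^{-2}\big[u^{p-1}\log(2u)+\log(1/\gamma)\big].$$

## 3. A Sequential Procedure and Its Sample Size

Under C4, the coordinatewise median of group means [15] estimates $M(x)-\alpha$ to within $\varepsilon$, except with probability $\delta$, from

$$C(1+\sigma^2/\varepsilon^2)\log(2/\delta) \tag{3.1}$$

observations at $x$. This will be called an estimate with *accuracy* $\varepsilon$ and *risk* $\delta$.

The procedure bisects $D$ by means of the topological degree, as in [5, 10, 13]. It refines its grid only where $M$ appears close to $\alpha$, as tree methods for optimization do [4]. The cuts are placed at random, so that they meet only about $\nu^{p-1}$ of the $\nu^p$ troublesome cells.

Independent *trials* $i=0,1,2,\dots$ are made. Trial $i$ uses the resolution $n=2^in_0$, where $n_0$ is the smallest power of two not less than $1/d$. A closed dyadic cube $Q\subset D$ of side $2^k/n$, $k\ge0$, has *order* $k$. Each such cube receives an independent uniformly distributed point $x_Q\in Q$. Put $\varepsilon_k=2^kd/8$.

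*Testing.* Suppose that $Q$ is the $t$-th cube of order $k$ to be tested in the trial. Form an estimate $v_Q$ of $M(x_Q)-\alpha$ with accuracy $\varepsilon_k$ and risk $2^{-i-k-3}t^{-2}$. Call $Q$ *settled* if $|v_Q|>3\varepsilon_k$, and *doubtful* otherwise. The result is kept, so no cube is tested twice in a trial.

*Scanning.* To scan a set, test $D$ and then, recursively, those children of doubtful cubes which meet the set. If a doubtful cube $Q$ of order $0$ is found, the search ends and $x_Q$ is the *candidate*. Otherwise the set has been covered by settled cubes.

*The index of a box.* The faces $F=\{x_r=0\}$ and $F=\{x_r=1\}$ of $D$ also count as settled, with $v_F=-e_r$ and $v_F=e_r$ respectively. Let $B$ be a box whose boundary is covered by settled sets. Consider continuous maps $g:\partial B\to\mathbb R^p$ such that

$$\langle g(x),v_F\rangle>0\quad\text{for every settled set }F\text{ and every }x\in F\cap\partial B. \tag{3.2}$$

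The linear homotopy between two such maps has no zero. If such maps exist, the maps $g/|g|$ therefore have a common degree, called the *index* of $B$. It is determined by the data.

*The search.* Begin with $B=D$. While the longest side of $B$ exceeds $1/n$, cut $B$ perpendicularly to that side at a uniformly distributed point of its middle third. Scan the cut, and replace $B$ by one of the two parts having nonzero index. The trial ends without a candidate if there is no such part, or if all sides have become at most $1/n$.

*The check.* If there is a candidate $x$, estimate $M(x)-\alpha$ afresh, with accuracy $d/4$ and risk $2^{-i-1}\gamma$. If the estimate has norm at most $3d/4$, stop and report $\hat x=x$. In every other case begin the next trial.

Let $T_{d,\gamma}$ be the total number of observations.

**Theorem 1.** *If* C1 *and* C4 *hold, then, whatever $M$ may be,*

$$P\big(T_{d,\gamma}<\infty,\ |M(\hat x)-\alpha|>d\big)\le\gamma .$$

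**Theorem 2.** *If* C1–C4 *hold, then $E\,T_{d,\gamma}\le C\,\Psi(\nu(M,\alpha,d))$. In particular, the procedure is correct for $M$.*

**Theorem 3.** *There are positive constants $c,d_0,u_0$, depending only on $p$, with the following property. Let* C1 *hold, let $d\le d_0$, $u\ge u_0$ and $\alpha=(\frac12,\dots,\frac12)$, and let the errors be normal with covariance $(\sigma^2/p)I$. Suppose that a procedure is correct for every $M$ satisfying* C2, C3 *and $\nu(M,\alpha,d)\le u$. Then, for at least one such $M$,*

$$E\,T\ge c\,\Psi(u).$$

For $0<\beta\le1$, let $\mathcal H(\beta,L)$ consist of the maps with $|M(x)-M(y)|\le L|x-y|^\beta$ such that, for each $r$, $M_r\le0$ when $x_r=0$ and $M_r\ge1$ when $x_r=1$. These maps satisfy C3 for every $\alpha\in(0,1)^p$.

In the next theorem the suprema extend over $\mathcal H(\beta,L)$ and over the error laws satisfying C4. The infima extend over the procedures which are correct for all of these, at every level in question.

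**Theorem 4.** *Let* C1 *hold, and let $d\le d_0(p)$ and $L\ge L_0(p)$. Up to factors depending only on $p,\beta,L$,*

$$\inf\,\sup\,E\,T\asymp\Psi(d^{-1/\beta})\qquad\text{at }\alpha=(\tfrac12,\dots,\tfrac12), \tag{3.3}$$

*and*

$$\inf\,\sup\int_{(0,1)^p}E_\alpha T\,d\alpha\asymp\Psi(d^{\,1-1/\beta}). \tag{3.4}$$

*Both orders are attained by $T_{d,\gamma}$. Moreover, for fixed $\sigma$ and $\gamma$, every $M\in\mathcal H(1,L)$ and almost every $\alpha\in(0,1)^p$, $\;E_\alpha T_{d,\gamma}=O(d^{-2})$ as $d\to0$.*

## 4. Proofs of Theorems 1 and 2

A point violating (1.1) can be reported only after an inaccurate check. The risks of the checks sum to $\gamma$, which proves Theorem 1.

The proof of Theorem 2 has three parts.

*Success of a trial.* Call a trial *accurate* if all of its estimates, including the check, have their stated accuracy. Summing the risks shows that trial $i$ is inaccurate with probability at most $2^{-i}$. A candidate in an accurate trial satisfies $|M(x)-\alpha|\le4\varepsilon_0=d/2$, and so passes the check.

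Suppose that a trial is accurate and that $n\ge n(M,d)$. Subdividing a segment in (2.1) gives

$$|M(x)-M(y)|\le ld/8\quad\text{if }\|x-y\|_\infty\le l/n,\quad l=1,2,\dots. \tag{4.1}$$

On a settled cube of order $k$ it follows that $|M(x)-\alpha-v_Q|\le2\varepsilon_k<|v_Q|$. Together with C3, this shows that $g=M-\alpha$ satisfies (3.2). Every index is therefore the degree of $M-\alpha$ on the box concerned.

On $D$ this degree is one, by C3 and the linear homotopy to $x-(\frac12,\dots,\frac12)$. The degree is additive, so each completed cut leaves a part with nonzero index. If no candidate appeared, the search would reach a box with sides at most $1/n$ which contains a root. This box meets a settled cube $Q$, of order $k$ say, on its last cut. Then (4.1) gives $|M(x_Q)-\alpha|\le2\varepsilon_k$, whence $|v_Q|\le3\varepsilon_k$, a contradiction. Hence an accurate trial with $n\ge n(M,d)$ stops the procedure.

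*Cost of a trial.* Consider trial $i$, with no assumption on its accuracy or resolution. Put

$$u=u_i=nd\,m^{1/p},\qquad \mu_k=\min(u,2^{-k}n)\ge1 .$$

Call a cube of order $k$ *near* if $|M(x_Q)-\alpha|\le2^kd$. The number $G_k$ of near cubes of order $k$, tested or not, satisfies

$$E\,G_k=(2^{-k}n)^p\lambda(2^kd)\le\mu_k^p. \tag{4.2}$$

Let $H_k$ be the number of these cubes which meet a cut. Then

$$E\big(H_k\mid\{x_Q\}\big)\le C\,G_k^{1-1/p}. \tag{4.3}$$

To prove this, assume $G_k\ge1$, and write $s=2^k/n$ and $R^*=sG_k^{1/p}$. Let $R_t$ be the longest side of the box at the $t$-th cut. The sequence $R_t$ is nonincreasing, and $R_{t+p}\le\frac23R_t$. There are three kinds of cuts.

- A cut with $R_t>R^*$ meets a given cube of side $s$ with conditional probability at most $3s/R_t$. The sum of $1/R_t$ over these cuts is always at most $C/R^*$. Their expected contribution is at most $CG_ks/R^*=CG_k^{1-1/p}$.
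- A cut with $s\le R_t\le R^*$ meets at most $C(R_t/s)^{p-1}$ cubes of side $s$. As $p\ge2$, these numbers sum to at most $CG_k^{1-1/p}$.
- The cuts with $R_t<s$ all lie in one box, which meets at most $3^p$ cubes of side $s$.

This establishes (4.3).

Let $F_k$ be the number of inaccurate tests of order $k$. Their conditional probabilities are bounded by constants with sum at most one, so $EF_k^2\le2$. Every tested cube other than $D$ has a doubtful parent which meets a cut. That parent is near or was tested inaccurately. Thus the number $X_k$ of tests of order $k$ is at most $2^p(H_{k+1}+F_{k+1})$, except at the top order, where it is one.

Now use $H_k\le G_k$, (4.2), (4.3), and the inequality $y^{1-1/p}\log(2+y)\le C(1+y)$ with $y=G_k/\mu_k^p$. They give

$$E\big[X_k\log(2+X_k)\big]\le C\mu_k^{p-1}\log(2u).$$

By (3.1), and since $2^i\le u$, the expected cost of the search is at most

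$$C\sum_k\big(1+4^{-k}\sigma^2d^{-2}\big)(k+1)\,\mu_k^{p-1}\log(2u).$$

Here $\mu_k^{p-1}\le u^{p-1}\min[1,(2^kd)^{-1}]$, and $d^{-1}\le\sigma^2d^{-2}$ by C1. The sum is therefore at most

$$C\sigma^2d^{-2}u_i^{p-1}\log(2u_i). \tag{4.4}$$

*Summation over trials.* Let $i^*$ be the trial with $n=n(M,d)$, so that $u_i=2^{i-i^*}\nu$. By the first part, trial $i^*+l$ is reached with probability at most $2^{-l(l-1)/2}$. The bounds (4.4), weighted by the probabilities of reaching the trials, thus sum to at most $C\sigma^2d^{-2}\nu^{p-1}\log(2\nu)$.

The check in trial $i$ costs at most $C\sigma^2d^{-2}[i+\log(1/\gamma)]$, and the term in $i$ is absorbed by (4.4). A check which does not stop the procedure belongs to an inaccurate trial. The expected number of checks is therefore at most $1+\sum_i2^{-i}=3$. This proves Theorem 2.

## 5. Proofs of Theorems 3 and 4

As in [6, 10], the root will be placed at the end of a long random route. The route is made of straight legs, like that of Chen and Teng [6]. The additional step is to conceal the route. It will be carried by bundles of $K$ wires, about half of which are active, and its presence changes the number of active wires by one. The wires are repeatedly shuffled, so that comparing two distant cross sections of a bundle does not help. The device is akin to the masking of circuits in [11].

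Three lemmas are needed. The first is a version of the fact, due to Feige, Raghavan, Peleg and Upfal [8], that counting $K$ bits exactly takes order $K\log K$ noisy readings. Here a reading may depend on several bits.

**Lemma 1.** *Let $K$ be even and $h\in\{K/2-1,K/2\}$. Let $A\subset\{1,\dots,K\}$. Suppose that an observation at $x$ is normal with covariance $\tau^2I$, and that its mean depends on $A$ only through $A\cap I(x)$, where $I(x)$ has at most $c_0$ elements. Suppose that any two possible means at $x$ are within distance $2$.*

*Consider a sequential design of bounded length which makes at most $b$ observations at points with $I(x)\ne\emptyset$. Let $P_h$ be the law of its record when $A$ is uniform among the sets of size $h$. Then*

$$\|P_h-P_{h+1}\|_{TV}\le C(c_0)\Big[K^{-1/4}+\frac{b}{\tau^2K\log K}\Big].$$

*Proof.* Put $s=\frac18\tau^2\log K$. An observation at $x$ *involves* $w$ if $w\in I(x)$. Call $w$ *heavy* if more than $s$ observations involve it. There are at most $c_0b/s$ heavy elements.

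Fix $A$ of size $h$. For $w\notin A$, let $L_w$ be the likelihood ratio of $A\cup\{w\}$ to $A$. Let $\tilde L_w$ retain only the factors from the first $\lfloor s\rfloor$ observations involving $w$. Under $A$, each factor has conditional mean one and conditional second moment at most $e^{4/\tau^2}$. Hence $\tilde L_w$ is the final value of a martingale with mean one, and $E\tilde L_w^2\le K^{1/2}$.

Let $\Lambda$ and $\tilde\Lambda$ be the averages of $L_w$ and $\tilde L_w$ over $w\notin A$. At each step at most $c_0$ of the martingales move. Orthogonality of increments and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\tilde\Lambda\le\frac{c_0}{(K-h)^2}\sum_{w\notin A}\operatorname{Var}\tilde L_w\le2c_0K^{-1/2}.$$

Now let $A$ be uniform. Adjoining a uniform $w\notin A$ produces a uniform set of size $h+1$. Since $L_w=\tilde L_w$ unless $w$ is heavy,

$$\|P_h-P_{h+1}\|_{TV}\le E(1-\Lambda)_+\le E|1-\tilde\Lambda|+E\,\frac1{K-h}\sum_{w\notin A}\tilde L_w1\{w\text{ heavy}\}.$$

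An element becomes heavy when the next observation involving it is requested, before that observation is seen. At that moment its likelihood ratio is $\tilde L_w$. The last expectation is therefore the probability that the adjoined element is heavy when the data come from $A\cup\{w\}$. Given that union and the record, $w$ is uniform in the union. The probability is thus at most $c_0b/[s(h+1)]$. ∎

The second lemma is the familiar rearrangement argument for switching networks. Write $[a]=\{1,\dots,a\}$.

**Lemma 2.** *Let a list of ordered pairs of boundary vertices of the grid $[a]^p$ be given, in which no vertex occurs more than $c_0$ times. The pairs can be joined by walks in the grid which together visit no vertex more than $C(p,c_0)$ times.*

*Proof.* First bring all endpoints to the face $x_p=1$. From the opposite face, go straight down. From a face perpendicular to an axis $r<p$, move along axis $r$ until $x_r=x_p$, and then go down. For each face this map is injective and uses each grid line at most once.

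By König's edge-colouring theorem, the resulting pairs split into a bounded number of partial permutations of $[a]^{p-1}$. The same theorem writes any permutation of a product $X\times[a]$ as a product of three, of which the outer two change only the last coordinate and the middle one preserves it. By induction, a permutation of $[a]^{p-1}$ is a product of $2p-3$ permutations, each changing a single coordinate.

If that coordinate is $r$, route $w$ up axis $p$ to height $w_r$, along axis $r$ to its new value, and down again. Each grid line is used at most twice. ∎

Let $\Gamma$ be a unit cube divided into $N^p$ equal *cells*, and placed so that the cell with the largest coordinates is centred at the origin. Let $F_0$ be the face of that cell with outer normal $e_1$. A *flow* assigns to each face of a cell an integer, the amount crossing it in the positive coordinate direction. A flow is *admissible* if:

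- all amounts are bounded in absolute value by a constant $C_0(p)$, large enough for the construction below;
- one unit enters through $F_0$, and nothing else crosses $\partial\Gamma$;
- the net inflow is one in a single *terminal* cell and zero in all others.

**Lemma 3.** *To each admissible flow there corresponds a map $\Phi:\mathbb R^p\to\mathbb R^p$ with Lipschitz constant at most $CN$, such that:*

(i) *$\Phi(x)=x$ for $|x|\ge2p$, and $|\Phi(x)|\le2p$ for $|x|\le2p$;*

(ii) *$|\Phi|\le1$ on $\Gamma$, and $|\Phi|\ge1$ except in the interior of the terminal cell;*

(iii) *on a cell, $\Phi$ is determined by the amounts crossing the faces of that cell, and outside $\Gamma$ it does not depend on the flow.*

*Proof.* Fix a base point of the unit sphere $S^{p-1}$. For each axis and each integer $z$, fix a Lipschitz map from the unit face perpendicular to that axis into $S^{p-1}$ which sends the relative boundary to the base point and has degree $-z$. For $z=0$ take the constant map. Put a scaled copy on each face crossed by the amount $z$. The degree on the boundary of a cell then equals its net inflow.

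By Hopf's theorem, two maps of $S^{p-1}$ into itself with the same degree are homotopic [14]. The map therefore extends over each nonterminal cell with values in $S^{p-1}$. The extension can be made Lipschitz by uniform approximation, keeping the boundary values, followed by radial projection. Extend conically over the terminal cell, with value zero at its centre. Up to scaling there are finitely many cases, and one extension is fixed for each.

For a unit vector $y$, let $g(y)$ be the value at the point where the ray through $y$ leaves $\Gamma$. This is the base point unless the ray passes through $F_0$. Thus $g$ is a Lipschitz map of degree one which depends on neither $N$ nor the flow. Put $\Phi(x)=g(x/|x|)$ for $x\notin\Gamma$, $|x|\le p$. On $p\le|x|\le2p$ use a fixed Lipschitz homotopy from $g$ to the identity, multiplied by a factor increasing linearly from $1$ to $2p$. Beyond that put $\Phi(x)=x$. ∎

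**Proposition.** *For every $\rho\ge\rho_0(p)$ there are an integer $N\in[\rho/2,\rho]$ and a distribution on admissible flows with the following property. Let an observation at $x$ be normal with mean $\Phi(x)$ and covariance $\tau^2I$, where $\tau\ge1/(3\sqrt p)$, and let $\gamma\le\frac14$. Suppose that, for every admissible flow, a procedure stops at a point with $|\Phi(\hat x)|<1$ with probability at least $1-\gamma$. Then, on average over the flow,*

$$E\,T\ge c\,\tau^2\big[N^{p-1}\log N+\log(1/\gamma)\big]. \tag{5.1}$$

*Proof.* Two flows with different terminal cells have disjoint sets of acceptable answers, and their maps differ by at most $2$. The chain rule for Kullback–Leibler information gives, for every flow,

$$2\tau^{-2}E\,T\ge(1-2\gamma)\log[(1-\gamma)/\gamma]\ge c\log(1/\gamma).$$

It remains to obtain the first term of (5.1).

Let $a$ be the largest even integer with $a^{2p}\le\rho$. Put

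$$K=a^{p-1},\qquad q=\lfloor\rho/(2a)\rfloor,\qquad N=2aq,\qquad S=\lfloor\eta q^{p-1}\rfloor,$$

where $\eta=\eta(p)\in(0,1)$ will be chosen last. For large $\rho$ we have $K^2\le q\le K^{2p}$. Below, $C$ does not depend on $\eta$, and $o(1)$ refers to $\rho\to\infty$ with $\eta$ fixed, uniformly in $\tau$ and the procedure.

*Step 1. The route.* Group the cells into *blocks* of $a^p$ cells, indexed by $[2q]^p$. Each point of $\Gamma$ is assigned, by a fixed rule, to one cell containing it. A *line* is a full row of blocks parallel to an axis.

For blocks $x$ and $y$, the *piece* $R(x,y)$ goes from $x$ to $y$ by changing the coordinates $1,\dots,p$ in turn. It has $p$ straight legs, and its *corners* are

$$(y_1,\dots,y_r,x_{r+1},\dots,x_p),\qquad0\le r\le p.$$

Its $r$-th leg lies on the line parallel to axis $r$ with fixed coordinates $y_1,\dots,y_{r-1},x_{r+1},\dots,x_p$.

Take $U_1,\dots,U_S$ uniform in $\{1,\dots,q\}^p$, the *low* blocks, and $V_1,\dots,V_S$ uniform in $\{q+1,\dots,2q\}^p$, the *high* blocks, all independent. Let $V_0=(2q,\dots,2q)$, the block adjoining $F_0$. The route $\omega$ joins

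$$V_0,U_1,V_1,U_2,\dots,U_S,V_S$$

in this order by pieces. The *load* $J(e)$ of a block face $e$ is the net number of times the route crosses it in the positive direction. It is zero on $\partial\Gamma$.

The pieces $R(U_s,V_s)$ are mutually independent, as are the pieces $R(V_s,U_{s+1})$, $s\ge1$. Each uses a given line with probability at most $q^{1-p}$. Either family therefore puts $l$ or more legs on that line with probability at most $1/l!$. There are at most $CK^{2p^2}$ lines. Taking $l=\lceil K/5\rceil$ shows that

$$\max_e|J(e)|\le K/2 \tag{5.2}$$

with probability $1-o(1)$. If (5.2) fails, use any fixed admissible flow.

*Step 2. The flow.* A block face consists of $K$ cell faces, identified with $[a]^{p-1}$. Fix a subset $A_0$ of size $K/2$. Independently for each interior block face $e$, choose a uniform subset $A_e$ of size $K/2+J(e)$. On $\partial\Gamma$ put $A_e=A_0$. The amount crossing position $w$ of $e$ is

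$$1\{w\in A_e\}-1\{w\in A_0\},$$

apart from the extra unit entering through $F_0$.

Call an axis *balanced* in a block if the two faces $e^-,e^+$ of the block perpendicular to it have equal loads. For each balanced axis choose, independently, a uniform permutation $\pi$ subject to $\pi(A_{e^-})=A_{e^+}$. By Lemma 2, join each position $w$ of $e^-$ to position $\pi(w)$ of $e^+$ by a walk through the cells of the block, called a *wire*. The wires are chosen as a function of $\pi$ alone. Send one unit along each wire starting in $A_{e^-}$, and one unit backwards along the straight row of cells through each position in $A_0$. This accounts for the prescribed amounts on $e^-$ and $e^+$.

Next list the units entering and leaving the block through the faces of its unbalanced axes. In $V_0$ add the unit entering through $F_0$. In $V_S$ add a unit absorbed in a fixed corner cell, and count it as leaving. The two lists have equal length. Join them by Lemma 2, using a rule which depends only on the lists.

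The sum of all these flows is admissible, and its terminal cell lies in $V_S$.

*Step 3. A second route.* The comparison which follows is in the spirit of Aaronson's relational adversary method [1]. Independently of everything else, choose $(i,j)$ uniformly subject to $1\le i<j<S$, and choose independent uniform high blocks $W_1,W_2,W_3$. Let $\omega'$ be the route through

$$V_0,U_1,\dots,U_i,\ W_1,\ U_{j+1},\dots,U_S,\ W_2,\ U_{i+1},\dots,U_j,\ W_3,$$

where the dots stand for unchanged portions of $\omega$. The map

$$(\omega,i,j,W_1,W_2,W_3)\mapsto(\omega',i,\,i+S-j,\,V_i,V_j,V_S) \tag{5.3}$$

is a measure-preserving involution. The two routes differ in five pairs of pieces:

| in $\omega$ | in $\omega'$ |
|---|---|
| $R(U_i,V_i)$ | $R(U_i,W_1)$ |
| $R(U_j,V_j)$ | $R(U_j,W_3)$ |
| $R(U_S,V_S)$ | $R(U_S,W_2)$ |
| $R(V_i,U_{i+1})$ | $R(W_2,U_{i+1})$ |
| $R(V_j,U_{j+1})$ | $R(W_1,U_{j+1})$ |

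Call the lines of these ten pieces *watched lines*. Call their corners, other than their low endpoints, *watched blocks*. There are at most $10p$ of each, and both $V_S$ and $W_3$ are watched.

The two pieces of a pair share the line of the leg at their low endpoint. Call the choice of routes *good* if both satisfy (5.2) and if, apart from these five coincidences, no watched line belongs to two pieces.

A piece running from low to high never shares a line with one running from high to low. Two pieces of the same kind are independent unless they are paired. If they are unpaired and one is in the table, they share a line with probability at most $pq^{1-p}$. Paired pieces share an additional line with probability at most $p/q$. Hence

$$P(\text{not good})\le C\eta+o(1). \tag{5.4}$$

For a good choice, the loads $J$ and $J'$ of the two routes differ in a simple way. Each watched line contains one *segment*, possibly empty, consisting of the block faces between two watched blocks. Along a segment both loads are constant, one being $0$ and the other $\pm1$. Off the segments $J=J'$.

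This is clear for a line carrying only one leg. On a shared line the two legs have the same low end, and their other ends lie on the same side of it. They therefore cancel except between these other ends, which are watched blocks.

*Step 4. Interrupting the procedure.* Put

$$b_1=\lfloor\eta\tau^2\rfloor,\qquad b_2=\lfloor\eta\tau^2K\log K\rfloor,\qquad b_3=\lfloor\eta Sb_2\rfloor .$$

Allow the procedure $b_3$ observations. If it stops within this limit, let it request $b_1+1$ more at $\hat x$. For large $\rho$ this *full run* makes at most $2b_3$ requests.

*Interrupt* the run at the first request which would be the $(b_1+1)$-th in one watched block or the $(b_2+1)$-th on one watched line. That request is recorded but not answered. The *short record* is the record up to the interruption, or the whole record if there is none. The rule of interruption is invariant under (5.3).

Write $P$ and $P'$ for the laws under which the flow is built from $\omega$ and from $\omega'$ respectively. Under $P$, if the choice is good, $T\le b_3$ and $|\Phi(\hat x)|<1$, then $\hat x$ lies in $V_S$ and an interruption occurs.

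*Step 5. The short records are nearly indistinguishable.* Fix a good choice of routes. We show that the two conditional laws of the short record have total variation distance at most

$$C\sqrt\eta+o(1). \tag{5.5}$$

First replace the mean response by zero in all watched blocks. At most $10pb_1$ observations are affected, and each mean changes by at most one. By Pinsker's inequality, this changes either law by at most $C\sqrt\eta$.

Consider a segment with consecutive faces $e_1,\dots,e_l$. In the blocks between these faces, the axis of the segment is balanced for both routes. Under either route, the sets and permutations along the segment can be generated as follows. Choose $A_{e_1}$ uniformly with the required size, choose independent unrestricted uniform permutations $\pi_1,\dots,\pi_{l-1}$, and put $A_{e_{t+1}}=\pi_t(A_{e_t})$. Only the size of the *initial set* $A_{e_1}$ depends on the route.

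Condition on these permutations for all segments. Condition also on the sets $A_e$ off the segments, and on the permutations between two such faces. All of these variables have the same joint law for the two routes, and they are independent of the initial sets.

In an unwatched block, the two faces perpendicular to any axis lie either both in a segment or both outside the segments. The flow in that block is therefore a fixed flow, plus one unit on each active wire of each segment passing through. Whether a wire is active is decided by one element of the corresponding initial set. This description gives a bounded flow, conserved in every cell of the block, for arbitrary initial sets.

By Lemmas 2 and 3(iii), the modified mean at any point now depends on at most $C$ elements of each initial set, and any two of its possible values differ by at most $2$. An observation depending on a given initial set lies on its watched line, so there are at most $b_2$ of them.

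Change the sizes of the initial sets one at a time, conditioning on the other initial sets. By Lemma 1, each change alters the law of the short record by at most $C(K^{-1/4}+\eta)$. There are at most $10p$ changes, and (5.5) follows.

*Step 6. An interruption is unlikely.* If the interrupting request exceeds the limit of a watched line, attribute the interruption to every such line. Otherwise attribute it to the watched block concerned. Let $\mathcal E$ be the event that it is attributed to one of the following:

(a) a line of $R(U_i,V_i)$, $R(V_i,U_{i+1})$, $R(U_j,V_j)$, $R(V_j,U_{j+1})$ or $R(U_j,W_3)$;

(b) a watched corner of a piece in the right column of the table.

Let $\mathcal E'$ be the image of this event under (5.3). It covers the lines of the other five pieces and the watched corners in the left column. Every interruption thus belongs to $\mathcal E\cup\mathcal E'$, and $P'(\mathcal E')=P(\mathcal E)$.

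Under $P$, the route $\omega$ and the full run are jointly independent of $(i,j,W_1,W_2,W_3)$. Let $\mathcal L$ be the set of lines receiving more than $b_2$ requests in the full run. Each block lies on $p$ lines, so $\mathcal L$ has at most $2pb_3/b_2\le2p\eta S$ members.

Let $\ell$ be one of the $5p$ lines in (a), and let $\tilde\ell$ be a conditionally independent copy of it given $\omega$. The relevant index, $i$ or $j$, agrees in the two copies with probability at most $2/(S-1)$. When the indices differ, the two lines are formed from independent blocks and agree with probability $q^{1-p}$. By the Cauchy–Schwarz inequality,

$$P(\ell\in\mathcal L)=E\sum_{l\in\mathcal L}P(\ell=l\mid\omega)\le\big[2p\eta S\,P(\ell=\tilde\ell)\big]^{1/2}\le C\sqrt\eta .$$

Now take a corner in (b). In a piece $R(U,W)$ use the line of the leg ending at this corner, and in a piece $R(W,U)$ use the line of the leg beginning there. The position of the corner along this line is a coordinate of $W$ on which the line does not depend. Given the line and the full run, the corner is therefore uniform among $q$ blocks.

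If the interruption is attributed to this corner, the corner receives more than $b_1$ of the first $b_2$ requests on that line. At most $b_2/(b_1+1)\le K\log K$ blocks do so. The probability is thus at most $(K\log K)/q=o(1)$. Altogether,

$$P(\mathcal E)=P'(\mathcal E')\le C\sqrt\eta+o(1). \tag{5.6}$$

The event $\mathcal E'$ is determined by the choice of routes and the short record. Step 4 and (5.4)–(5.6) therefore give

$$P\big(T\le b_3,\ |\Phi(\hat x)|<1\big)\le P(\text{not good})+P(\mathcal E)+P(\mathcal E',\text{ good})\le C\sqrt\eta+o(1).$$

Choose $\eta$ and then $\rho_0$ so that the right side is at most $\frac14$. The procedure succeeds with probability at least $\frac34$, so $P(T>b_3)\ge\frac12$. Finally,

$$b_3\ge c\,\tau^2q^{p-1}K\log K\ge c\,\tau^2N^{p-1}\log N .$$

This proves the Proposition. ∎

In each application below, $M$ is assembled from translates of $3d\,\Phi$. An observation on $M$ with normal error of covariance $(\sigma^2/p)I$ can then be produced from at most one observation on $\Phi$ with $\tau=\sigma/(3d\sqrt p)$. By C1, $\tau\ge1/(3\sqrt p)$. Take $d_0<1/(24p)$ sufficiently small.

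*Proof of Theorem 3.* Let

$$M(x)=\alpha+3d\,\Phi\big((x-\alpha)/(3d)\big).$$

Then $M(x)=x$ for $|x-\alpha|\ge6pd$, so C2 and C3 hold. The Lipschitz constant is at most $CN$, whence $n(M,d)\le CN/d$. Also $\lambda(\varepsilon)\le C\varepsilon^p$ for $\varepsilon\ge d$. Thus $\nu\le C_1N$ for a constant $C_1(p)$. A point satisfying (1.1) yields a point at which $|\Phi|\le\frac13$. The Proposition with $\rho=u/C_1$ completes the proof. ∎

*Proof of Theorem 4.* In the upper bounds, $C$ may depend on $\beta$ and $L$. On $\mathcal H(\beta,L)$ we have $\nu\le n(M,d)\le Cd^{-1/\beta}$, so Theorem 2 gives the upper bound in (3.3).

Let $\kappa$ be the image under $M$ of Lebesgue measure on $D$, and put

$$m^*(\alpha)=\max\Big[1,\ \sup_{\varepsilon>0}\varepsilon^{-p}\kappa\{y:|y-\alpha|\le\varepsilon\}\Big].$$

By the Hardy–Littlewood maximal inequality for measures [17, Theorem 7.4], the set $\{m^*>t\}$ has volume at most $C/t$ for $t\ge1$. Since $\nu\le Cd^{1-1/\beta}(m^*)^{1/p}$, Theorem 2 yields

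$$E_\alpha T_{d,\gamma}\le C\,\Psi(d^{\,1-1/\beta})\,m^*(\alpha)^{1-1/p}\log\big(2m^*(\alpha)\big).$$

The factor involving $m^*$ does not depend on $d$. It is finite almost everywhere, and its integral over $(0,1)^p$ is at most $C$. This proves the upper bound in (3.4) and the last assertion.

In the lower bounds, $C$ again depends only on $p$. For (3.3), let $\psi$ be the radial map with $\psi(y)=24pd\,y$ for $|y|\le\frac14$ and $\psi(y)=y$ for $|y|\ge\frac12$, with $|\psi(y)|$ linear in $|y|$ in between. Its Lipschitz constant is at most $2$. Put

$$M(x)=\alpha+3d\,\Phi\big(\psi(x-\alpha)/(3d)\big). \tag{5.7}$$

The difference $M(x)-\alpha-\psi(x-\alpha)$ vanishes for $|x-\alpha|\ge\frac14$, is bounded by $Cd$, and has Lipschitz constant at most $CdN$. Its Hölder constant is therefore at most $CdN^\beta$. With $\rho=d^{-1/\beta}$, the map $M$ belongs to $\mathcal H(\beta,L_0)$ for a suitable $L_0(p)$. The Proposition gives the lower bound in (3.3).

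For (3.4), let $z$ range over those points of a cubic lattice of spacing $14pd$ for which the ball $|x-z|\le6pd$ lies in $D$. On each such ball put

$$M(x)=z+3d\,\Phi\big((x-z)/(3d)\big),$$

with the same $\Phi$ for all $z$. Elsewhere put $M(x)=x$. The difference $M(x)-x$ is bounded by $Cd$ and has Lipschitz constant at most $CN$. Its Hölder constant is thus at most $Cd^{1-\beta}N^\beta$. With $\rho=\rho_0d^{1-1/\beta}$, and $L_0$ enlarged if necessary, $M\in\mathcal H(\beta,L_0)$.

Each ball is mapped into itself. If $|\alpha-z|\le d$, a point satisfying (1.1) must therefore lie in the ball about $z$, and it yields a point at which $|\Phi|\le\frac23$. Hence (5.1) holds at each such level, with the same distribution of $\Phi$. These levels have total volume at least $c$. Integrating over $\alpha$, and bounding the average over $\Phi$ by the supremum, gives the lower bound in (3.4). ∎

## 6. Two Remarks

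The results apply to Brouwer's fixed point problem with noisy evaluations. If $f$ maps $D$ continuously into its interior, then $x-f(x)$ satisfies C2 and C3 at the level $0$. Conversely, for the maps (5.7), $f(x)=x-M(x)+\alpha$ takes $D$ into its interior. Fix $p\ge2$, $\sigma$, $\gamma$ and a sufficiently large Lipschitz constant. The minimax expected number of observations needed to find $x$ with $|f(x)-x|\le d$ then has order $d^{-(p+1)}\log(1/d)$.

The optimality proved here is minimax over a class, and a particular $M$ may admit a faster search. Only observations are counted, not the arithmetic needed to evaluate an index. The constants depend on the dimension and have not been optimized.
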